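# A Polylogarithmic Approximation for Computing a Non-Symmetric Leontief Competitive Economy Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the linear complementarity problem (LCP) of the Leontief exchange economy in which each trader owns one good. The $n\times n$ coefficient matrix is non-negative and has no zero row, but it need not be symmetric. We give a deterministic polynomial-time algorithm that finds a non-trivial, exactly complementary solution after each right-hand side is reduced by a factor of at most $O(\log^3 n)$. For binary matrices the factor is $O(\log n)$. When all coefficients are positive, the solution yields an exact equilibrium of the economy with the reduced endowments. In every bimatrix game with non-negative payoffs, the algorithm finds a profile in which each strategy that is played earns an $\Omega(1/\log^3 n)$ fraction of the best-response payoff. The assumption on the rows cannot be replaced by solvability. With a single zero row, and with an exact solution promised, no polynomial-time algorithm achieves the factor $2^{\log^{1-\eta}n}$, for any fixed $\eta\in(0,1)$, unless NP has quasi-polynomial-time algorithms.

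**Keywords** linear complementarity problem · Leontief economy · well-supported Nash equilibrium

## 1 Introduction

Let $A$ be a non-negative $n\times n$ matrix, $n\ge2$, and let $e$ be the all-ones vector. The equilibria of a Leontief exchange economy are described by the LCP

$$A^Tu+v=e,\qquad u^Tv=0,\qquad u,v\ge 0,\qquad u\ne 0. \tag{1}$$

Zhu, Dang and Ye [17] gave a fully polynomial-time approximation scheme (FPTAS) for symmetric $A$, based on the KKT points of $u^TAu$ over the simplex. They singled out the non-symmetric case as an important direction. In that case the KKT points no longer solve (1), and the problem contains all bimatrix games [5].

We ask how far the right-hand side of (1) must be moved before an exact solution can be found efficiently. For $\alpha\ge1$, call $u$ an *$\alpha$-solution* if

$$u\ge0,\qquad u\neq0,\qquad A^Tu\le e,\qquad (A^Tu)_j\ge 1/\alpha\ \text{ whenever } u_j>0. \tag{2}$$

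Equivalently, $u$ solves (1) exactly when $e$ is replaced by some $b$ with $e/\alpha\le b\le e$. The last condition in (2) applies to every positive coordinate, however small.

Suppose that $A$ has no zero row, that is, every trader wants some good. Then $\alpha=n$ is easy to achieve: move from each trader to the good with her largest coefficient until a cycle appears. On the other hand, the problem is PPAD-hard for some constant $\alpha>1$ (see Section 2.2). We are not aware of an earlier polynomial-time guarantee with $\alpha=o(n)$.

Our main result is that **$\alpha=O(\log^3n)$ can be achieved in polynomial time for every non-negative matrix with no zero row** (Theorem 5). For binary matrices with no zero row we obtain $\alpha=O(\log n)$ (Theorem 4). We also prove that a single zero row rules out every polylogarithmic factor, even on solvable instances, unless NP has quasi-polynomial-time algorithms (Theorem 3). Whether a constant factor is achievable when there is no zero row remains open.

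The algorithm uses neither path-following nor a fixed point theorem. It maintains a directed graph in which an arc $(s,k)$ records that activating trader $s$ can make good $k$ scarce without overloading any good. A short cycle in this graph is a solution. When there is no short cycle, we activate a sequence of traders, each chosen so that the known arcs lead from her to few of the goods just made scarce. If this sequence revealed no new arc, every load would stay small for an impossibly long time. So a new arc is found, and this can happen at most $n^2$ times.

## 2 Connection to Competitive Markets and Nash Games

This section explains what an $\alpha$-solution means in the two models behind (1).

### 2.1 The Leontief exchange economy

In the *pairing* model of Ye [16], trader $i$ owns the whole supply $b_i$ of good $i$. Her utility for a bundle $(x_{i1},\dots,x_{in})$ is $\min_{j:a_{ij}>0}x_{ij}/a_{ij}$. At prices $p$ her income is $p_ib_i$, and one unit of utility costs her $(Ap)_i$. Utility levels $u$ generate the demand $A^Tu$.

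Call $(u,p)$, with $u,p\ge0$ and $p\ne0$, a *quasi-equilibrium* if

$$A^Tu\le b,\qquad p^T(b-A^Tu)=0,\qquad u_i(Ap)_i=p_ib_i\quad\text{for all } i. \tag{3}$$

Every trader with $(Ap)_i>0$ then receives an optimal bundle, and every other trader has zero income. If all entries of $A$ are positive, then $Ap>0$ and (3) is a competitive equilibrium. The following is Ye's construction of prices [16], applied to modified supplies.

**Theorem 1** *Let $A\ge0$ have no zero row. From an $\alpha$-solution $u$ one can compute, in polynomial time, supplies $e/\alpha\le b\le e$ and prices $p$ such that $(u,p)$ is a quasi-equilibrium.*

*Proof* Let $B$ be the support of $u$. Set $b_j=(A^Tu)_j$ for $j\in B$, and $b_j=1$ otherwise. The matrix $Q=(u_ia_{ij}/b_j)_{i,j\in B}$ is column stochastic, so linear programming gives a probability vector $q$ with $Qq=q$. Set $p_j=q_j/b_j$ on $B$ and $p_j=0$ elsewhere. The first two conditions of (3) are immediate. For $i\in B$ we have $u_i(Ap)_i=(Qq)_i=p_ib_i$, and for $i\notin B$ both sides vanish. □

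The same pair $(u,p)$ can be read in the original economy with unit supplies. There the allocation is feasible and affordable. Each good with a positive price is sold to an extent of at least $1/\alpha$, and each trader with $(Ap)_i>0$ obtains at least $1/\alpha$ of her optimal utility.

Huang and Teng [11] showed that general Leontief economies have no FPTAS unless PPAD is in P. For symmetric matrices, Ghosh and Hollender [10] showed that finding an exact KKT point over the simplex is CLS-complete.

### 2.2 Well-supported equilibria of bimatrix games

Let $(R,C)$ be a bimatrix game with non-negative payoffs. Call a mixed profile $(x,y)$ *$\alpha$-well-supported* if

$$x_i>0\ \Rightarrow\ (Ry)_i\ge \tfrac1\alpha\max_k (Ry)_k,\qquad y_j>0\ \Rightarrow\ (C^Tx)_j\ge\tfrac1\alpha\max_k (C^Tx)_k .$$

This is a relative $\varepsilon$-well-supported Nash equilibrium with $\varepsilon=1-1/\alpha$.

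Daskalakis [6] proved that relative well-supported equilibria are PPAD-hard to compute when payoffs have both signs. For non-negative payoffs, Rubinstein [15] proved hardness for a small constant $\varepsilon$, and Deligkas, Fearnley, Hollender and Melissourgos [8] gave an explicit constant. Feder, Nazerzadeh and Saberi [9] achieve the factor $2$ for *expected* payoffs, but their profiles may use strategies that earn nothing. Additive approximations give no relative guarantee when the best-response payoffs are small.

The next reduction is that of Codenotti et al. [5], with an extra step for zero rows and columns.

**Theorem 2** *Finding an $\alpha$-well-supported profile of a non-negative game with $n$ pure strategies in total reduces to finding an $\alpha$-solution for a non-negative $n\times n$ matrix with no zero row. If the payoffs are binary, so is the matrix.*

*Proof* Form $R'$ from $R$ by replacing each zero column with a column of ones. Form $C'$ from $C$ by replacing each zero row with a row of ones. Then

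$$A^T=\begin{pmatrix}0&R'\\ C'^T&0\end{pmatrix}$$

has no zero column. Let $u=(x,y)$ be an $\alpha$-solution. By (2), each of $x$ and $y$ is non-zero if the other is, so both are non-zero.

If $y$ uses a zero column of $R$, let $\hat y$ be the restriction of $y$ to those columns; then $R\hat y=0$. Otherwise let $\hat y=y$; then $R\hat y=R'y$. Define $\hat x$ in the same way from the zero rows of $C$.

The support of $\hat x$ lies in that of $x$. So the row player's condition either is vacuous or follows from (2), and the same holds for the column player. Normalizing $\hat x$ and $\hat y$ preserves these conditions. □

## 3 Decision of the Existence of an Approximate Solution

If $A$ has a zero row, (1) may have no solution, as a $2\times2$ example in [17] shows. Exact existence questions for Leontief economies are known to be NP-hard [5]. We show that one zero row also makes approximation hard.

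**Theorem 3** *Consider non-negative matrices $A$ with exactly one zero row, and the problem of distinguishing those for which (1) is solvable from those with no $\alpha$-solution. This problem is NP-hard for every constant $\alpha\ge1$. For $\alpha=2^{\log^{1-\eta}n}$, with $\eta\in(0,1)$ fixed, it has no polynomial-time algorithm unless NP has quasi-polynomial-time algorithms.*

*Proof* We reduce from label cover. An instance has a bipartite graph on $U\cup V$ in which each vertex of $U$ has degree $D$. Each edge $ij$ carries a map $\pi_{ij}$ from the labels of $i\in U$ to the labels of $j\in V$. A labeling satisfies the edge if $\pi_{ij}$ sends the label of $i$ to the label of $j$. The *value* is the largest fraction of edges that one labeling satisfies.

The PCP theorem and parallel repetition [2, 14] give a constant $c>0$ with the following property. For every integer $r\ge1$, a 3SAT formula of size $m$ can be transformed in time $m^{O(r)}$ into such an instance, whose value is $1$ if the formula is satisfiable and at most $2^{-cr}$ otherwise.

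We define $A$ by listing the coordinates of a vector $x$, each with its *load*, the corresponding coordinate of $A^Tx$. Here $\sigma$ and $\tau$ range over labels.

| variable | load |
|---|---|
| $y_{j\tau}$, $j\in V$ | $x_0$ |
| $z_{j\tau}$, $j\in V$ | $y_{j\tau}$ |
| $w_{i\sigma}$, $i\in U$ | $\frac1D\sum_{j\sim i}z_{j,\pi_{ij}(\sigma)}$ |
| $x_0$ | $\frac1{\lvert U\rvert}\sum_{i,\sigma}w_{i\sigma}$ |
| two check variables for each $j\in V$ | $\sum_\tau y_{j\tau}$ and $\sum_\tau z_{j\tau}$ |
| one check variable for each $i\in U$ | $\sum_\sigma w_{i\sigma}$ |
| $x_\infty$ | the sum of all check variables |

Only $x_\infty$ appears in no load, so $A$ has exactly one zero row.

Suppose that a labeling satisfies all edges. Set $x_0$ and the variables $y,z,w$ of the chosen labels to $1$, and all other variables to $0$. Every load is at most $1$, with equality on the support. Thus (1) is solvable.

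Conversely, let $u$ be an $\alpha$-solution and put $x=\alpha u$. All loads are at most $\alpha$, and positive variables have load at least $1$. If $x_0=0$, then $y$, $z$, $w$, the check variables and $x_\infty$ vanish in turn. Hence $x_0>0$, and so $\sum_{i,\sigma} w_{i\sigma}\ge|U|$.

Since $\sum_\sigma w_{i\sigma}\le\alpha$, at least $|U|/\alpha$ vertices $i$ have a label $\sigma(i)$ with $w_{i\sigma(i)}>0$. Every $z_{j\tau}$ is at most $\alpha$, so at least $D/\alpha$ edges at each such vertex have $z_{j,\pi_{ij}(\sigma(i))}>0$. On these edges, $\pi_{ij}(\sigma(i))$ belongs to the list $\{\tau:y_{j\tau}\ge1\}$, which has at most $\alpha$ elements. Choosing a random label from each non-empty list shows that the value is at least $\alpha^{-3}$.

Consequently, an unsatisfiable formula gives no $\alpha$-solution when $\alpha<2^{cr/3}$. For the first claim take $r$ constant. For the second take $r=\lceil\log^K m\rceil$, where $(K+1)(1-\eta)<K$, and note that $\log n=O(\log^{K+1}m)$. □

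An $\alpha$-solution is easy to verify, so the same hardness holds for finding one when (1) is promised to be solvable.

## 4 Certificates and a Polylogarithmic Approximation

From now on $A\ge0$ has no zero row. Put $m_i=\max_k a_{ik}$ and $M_{ki}=a_{ik}/m_i$. Then

$$0\le M_{ki}\le1,\qquad\text{and every column of } M \text{ contains a } 1. \tag{4}$$

For $x\ge0$, the *load* of $k$ is $(Mx)_k$, and $x$ *covers* $k$ if this load is at least $1$. We write $e_i$ for the $i$th unit vector and put $\ell=\lceil\log_2(4n)\rceil$.

### 4.1 Certificates and short cycles

A vector $x\ge0$ is *rooted at $s$* if it covers every index of its support, except possibly $s$. An *$L$-certificate* for the ordered pair $(s,k)$ is a vector that is rooted at $s$, covers $k$, and has all loads at most $L$. We allow $s=k$, and count a loop as a cycle of length one.

**Lemma 1** *Given $L$-certificates for all arcs of a directed cycle of length at most $g$, one can compute a $gL$-solution.*

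*Proof* Let $x$ be the sum of the certificates. It is non-zero, and its loads are at most $gL$. Each certificate covers its own support apart from its root, and the root is covered by the preceding certificate on the cycle. So $x$ covers its whole support. The vector $u_i=x_i/(gLm_i)$ has $A^Tu=Mx/(gL)$ and satisfies (2) with $\alpha=gL$. □

The absence of short cycles is also useful. We use the following theorem of Chvátal and Szemerédi [4]. *A digraph on $W$ vertices, without loops or parallel arcs, in which every out-degree is at least $r\ge1$, has a directed cycle of length at most $2W/(r+1)$.*

For a digraph $G$, let $G(s)$ be the set of out-neighbors of $s$. For weights $w$, let $w(H)=\sum_{k\in H}w_k$.

**Lemma 2** *Let $G$ have no directed cycle of length at most $g$, where $g\ge2$. For every non-empty vertex set $H$ with positive integer weights $w$, some $s\in H$ satisfies*

$$w\big(G(s)\cap H\big)\le \frac2g\,w(H).$$

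*Proof* Suppose not. Replace each $k\in H$ by $w_k$ copies, and draw an arc from each copy of $s$ to each copy of $k$ whenever $(s,k)\in G$. The resulting digraph has $W=w(H)$ vertices, no loops, and minimum out-degree $r>2W/g$. It therefore has a cycle of length at most $2W/(r+1)<g$. This cycle projects to a closed walk of the same length in $G$, which contains a cycle. That is a contradiction. □

The algorithm has parameters $g$ and $L$. It maintains a digraph $G$ on $\{1,\dots,n\}$, initially without arcs, together with an $L$-certificate for each arc.

1. If $G$ has a cycle of length at most $g$, return the solution of Lemma 1.
2. Otherwise run a *round*, which finds an $L$-certificate for a pair not yet in $G$. Add this arc and go to step 1.

There are at most $n^2$ rounds. It remains to show how a round finds a new arc. The graph $G$ is fixed throughout a round.

### 4.2 A round for binary matrices

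The binary case shows the main argument. Let $M$ be binary, and take $g=8$ and $L=\ell+1$.

Start from any index $s_1$. At time $t$, let $H_t=\{k:M_{k s_t}=1\}$, which is non-empty by (4). We say that the indices in $H_t$ are *hit* at time $t$. Let $c_k(t)$ be the number of hits on $k$ up to and including time $t$. Perform the following two steps.

- *Test.* If $(s_a,k)\notin G$ for some $a\le t$ and $k\in H_t$, return this pair and the vector $e_{s_a}+\dots+e_{s_t}$.
- *Choice.* Otherwise give $k\in H_t$ the weight $w^t_k=2^{c_k(t)}$, and choose $s_{t+1}\in H_t$ by Lemma 2.

Since $s_{i+1}\in H_i$ for all $i$, a returned vector is rooted at $s_a$. It also covers $k$.

Suppose that the tests at times $1,\dots,T$ find no new pair. Write $c_k=c_k(T)$ and

$$Z=\sum_k\sum_{i=1}^{c_k}2^i,\qquad Z'=\sum_k\sum_{i=1}^{c_k-1}2^i,\qquad\text{so that}\qquad Z\le 2n+2Z'. \tag{5}$$

Here $Z$ is the total weight of all hits, and $Z'$ is the weight of the hits that are followed by another hit on the same index.

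If $k$ is hit at time $t$ and again at a time $t'\in(t,T]$, then the test at time $t'$, with $a=t+1$, shows that $k\in G(s_{t+1})$. Therefore

$$Z'\le\sum_{t<T}w^t\big(G(s_{t+1})\cap H_t\big)\le\frac14\sum_{t<T}w^t(H_t)\le\frac Z4 .$$

With (5) this gives $Z\le4n$, so $c_k\le\ell$ for every $k$.

Every step produces a hit, so $T\le n\ell$. The round therefore stops by time $n\ell+1$. Its last step adds at most $1$ to each load, so it returns an $L$-certificate. We have proved the following.

**Theorem 4** *For a binary matrix $A$ with no zero row, an $8(\ell+1)$-solution can be computed deterministically in polynomial time.*

### 4.3 A round for general matrices

With general entries, an index may become covered through many small contributions. It must then become a candidate for the next choice. But choosing it makes the rest of the sequence depend on a long stretch of the past, so the segments that start inside this stretch need no longer be rooted at their first index. We control these dependencies by grouping time into dyadic blocks.

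Let $h$ be the smallest positive integer with

$$2^h>n(h+2)\ell, \tag{6}$$

and set

$$N=2^h,\qquad g=8h,\qquad L=(h+2)\ell+1.$$

Then $h=O(\log n)$ and $N=O(n\log^2n)$.

A *block* is a set $\{(q-1)2^r+1,\dots,q2^r\}\subseteq\{1,\dots,N\}$, with integers $q\ge1$ and $r\ge0$. The blocks form a complete binary tree of height $h$. For $t<N$, let $B_t$ be the largest block that ends at $t$. It is a left child, and its sibling begins at $t+1$.

Given indices $s_1,\dots,s_t$, a block $I\subseteq\{1,\dots,t\}$ is *heavy* for $k$ if $\sum_{i\in I}M_{ks_i}\ge1$. It is *minimal heavy* for $k$ if it is heavy and has no heavy child. Let $c_k(t)$ be the number of minimal heavy blocks for $k$ inside $\{1,\dots,t\}$, and let

$$H_t=\{k:\ B_t\text{ is heavy for }k\}.$$

By (4), $H_t$ is non-empty.

Start from any $s_1$. At time $t$, perform the following two steps.

- *Test.* For each block that contains $t$, let $a$ be its first element and form $x=e_{s_a}+\dots+e_{s_t}$. If $x$ covers some $k$ with $(s_a,k)\notin G$, return $(s_a,k)$ and $x$.
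- *Choice.* Otherwise, if $t<N$, give $k\in H_t$ the weight $w_k^t=2^{c_k(t)}$. By Lemma 2, choose $s_{t+1}\in H_t$ with

$$w^t\big(G(s_{t+1})\cap H_t\big)\le\frac1{4h}\,w^t(H_t). \tag{7}$$

**Lemma 3** *Every vector $x=e_{s_a}+\dots+e_{s_t}$ formed in a test is rooted at $s_a$.*

*Proof* Let $I$ be the block that gives rise to $x$, and let $a<i\le t$. The blocks $I$ and $B_{i-1}$ both contain $i-1$, so one contains the other. Only $I$ contains $i$, so $B_{i-1}\subseteq\{a,\dots,i-1\}$. Since $s_i\in H_{i-1}$, the vector $x$ covers $s_i$. □

**Lemma 4** *If the tests at times $1,\dots,T$ find no new pair, then*

$$\sum_{i=1}^T M_{ks_i}\le(h+2)\ell\qquad\text{for every } k.$$

*Proof* Extend the terms heavy and minimal heavy to all blocks $I$, using the sum $\sum_{i\in I,\,i\le T}M_{ks_i}$. This changes nothing for blocks inside $\{1,\dots,T\}$.

A block that contains a heavy block is heavy. Hence the minimal heavy blocks for $k$ are disjoint. List them from left to right as $J_{k,1},\dots,J_{k,c_k}$, and define $Z$ and $Z'$ from these numbers $c_k$ as in (5).

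*First we bound $Z'$.* Fix $k$ and $i<c_k$, and take the smallest block that contains both $J_{k,i}$ and $J_{k,i+1}$. Its left child contains $J_{k,i}$ and equals $B_t$ for some $t$. Its right child contains $J_{k,i+1}$ and begins at $t+1$. The right child is heavy, so $t<T$. It follows that $k\in H_t$ and $c_k(t)=i$, so $w^t_k=2^i$.

Let $t'$ be the last element of the right child that does not exceed $T$. The vector $e_{s_{t+1}}+\dots+e_{s_{t'}}$ covers $k$, and it was tested at time $t'$. Hence $k\in G(s_{t+1})$. For a fixed $k$, distinct values of $i$ give distinct values of $t$, because $i=c_k(t)$. By (7),

$$Z'\le\sum_{t<T}w^t\big(G(s_{t+1})\cap H_t\big)\le\frac1{4h}\sum_{t<T}w^t(H_t). \tag{8}$$

*Next we bound the last sum.* Let $t<T$, $k\in H_t$ and $i=c_k(t)$. The block $B_t$ ends at $t$ and contains a minimal heavy block for $k$. It therefore contains $J_{k,i}$, the last such block inside $\{1,\dots,t\}$. Charge the weight $w^t_k=2^i$ to the pair $(k,i)$.

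The blocks $B_t$ are distinct and differ from the root. At most $h$ such blocks contain $J_{k,i}$, so each pair is charged at most $h$ times. Thus

$$\sum_{t<T}w^t(H_t)\le hZ. \tag{9}$$

Combining (5), (8) and (9) gives $Z\le2n+Z/2$. So $Z\le4n$, and $c_k\le\ell$ for every $k$.

*Finally we pass from blocks to loads.* If $c_k=0$, the root is not heavy, and the load of $k$ is less than $1$. Otherwise, start at the root and repeatedly split every heavy block that is not minimal. This partitions $\{1,\dots,N\}$ into the $c_k$ minimal heavy blocks and some blocks that are not heavy.

A minimal heavy block is a singleton or has two non-heavy children, so it contributes at most $2$ to the load. Each block that was split has at most one non-heavy child, which contributes less than $1$. Each such block is a proper ancestor of some $J_{k,i}$, so there are at most $hc_k$ of them. The load of $k$ is therefore at most $(h+2)c_k\le(h+2)\ell$. □

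### 4.4 The approximation theorem

**Theorem 5** *Let $A$ be a non-negative rational $n\times n$ matrix with no zero row. An $\alpha$-solution of LCP (1) with*

$$\alpha=8h\big((h+2)\ell+1\big)=O(\log^3n)$$

*can be computed deterministically in $O(n^5\log^2n)$ arithmetic operations, on numbers of polynomial bit length.*

*Proof* Suppose that a round passes all $N$ tests without finding a new pair. By (4), each step adds at least $1$ to the sum of all loads. Lemma 4 then gives $N\le n(h+2)\ell$, contrary to (6).

So the round returns a new pair $(s_a,k)$ and a vector $x$ at some time $t\le N$. The vector covers $k$, and it is rooted at $s_a$ by Lemma 3. By Lemma 4 with $T=t-1$, and because the last step adds at most $1$ to each load, its loads are at most $L$. Hence $x$ is an $L$-certificate. After at most $n^2$ rounds, $G$ has a cycle of length at most $g$, and Lemma 1 gives a $gL$-solution.

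At each time, updating the loads of the $h+1$ current blocks, updating the counts $c_k(t)$, and running the tests take $O(nh)$ operations. Finding $s_{t+1}$ by trying all candidates takes $O(n^2)$ operations. A round therefore costs $O(Nn^2)=O(n^3\log^2n)$, which also covers the search for a shortest cycle.

Every load is a sum of at most $gN$ entries of $M$. Every weight is at most $4n$, by the bound on $Z$ in Lemma 4. So all numbers have polynomial bit length. □

Together with Theorems 1, 2 and 4, this gives the following.

**Corollary 1** *The following can be computed deterministically in polynomial time, with $\alpha=O(\log^3n)$ in general and $\alpha=O(\log n)$ for binary data.*

1. *For a pairing Leontief economy with $n$ traders, each of whom wants some good: supplies in $[1/\alpha,1]$ and an exact quasi-equilibrium for these supplies. It is a competitive equilibrium when all coefficients are positive.*
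2. *For a bimatrix game with non-negative payoffs and $n$ pure strategies in total: an $\alpha$-well-supported profile.*

## 5 Further Remarks

First, several ingredients come from earlier work. The link between well-supported equilibria, short cycles and dominated sets is due to Daskalakis, Mehta and Papadimitriou [7], and was developed by Anbalagan et al. [1]. Exponential weights are the standard way to control many loads at once [13], and the dyadic blocks follow the binary-counter scheme of Bentley and Saxe [3]. What is added here is the graph of certificates, whose lack of short cycles lets one choice limit the loads created long after it.

Secondly, for binary matrices one may look for a directed cycle that places a small load on each of $n$ linear constraints. This is a robust path problem. For general robust paths, the polylogarithmic approximation of Li, Xu and Zhang [12] takes quasi-polynomial time. Our algorithm uses the special feature of an exchange economy that each constraint belongs to a trader, who can in turn be activated. Theorem 3 shows the price of losing this feature for a single trader.

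Thirdly, a gap remains between the constant factor that is PPAD-hard and the factors proved here. Closing it from above requires a different kind of solution, because our vectors $x$ are integral. Anbalagan et al. [1] showed that, for every $q$, there is a digraph with no cycle shorter than $q$ in which every set of at most $q$ vertices has a common out-neighbor. Put $M_{ki}=1$ for each arc $(i,k)$, and $M_{ki}=0$ otherwise. A non-zero integral vector that covers its support has a cycle in that support, so some load is at least $q$. Hence no constant bounds the loads of such vectors.

Finally, our results concern the pairing model. If a good has several owners, a positive price gives income to all of them, and the freedom to activate one trader at a time is lost. It would be interesting to know whether a polylogarithmic change in the supplies suffices in that model as well.
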